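# The Limits of Regularization in Finite-alphabet Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized logistic regression (RLR) adds a convex penalty to the logistic loss in order to exploit structure in the parameter. Salehi, Abbasi and Hassibi determined its performance for Gaussian features, and named a finite alphabet among the structures that such a penalty can encourage. We find the most that can be gained in this way when a binary parameter of dimension $p$ is to be recovered exactly. For strong signals, RLR has a sharp threshold at $c_\star p\sqrt{\log p}$ samples, where $c_\star\in[1.96,2.25]$ is the value of a two-variable optimization. Below the threshold, every permutation-invariant convex regularizer fails. Above it, a quadratic regularizer that makes no use of the alphabet succeeds. If the loss may also be chosen among all convex functions of the margin, the sharp threshold falls to $\pi p\log\log p$. This still exceeds the $O(p)$ noiseless samples that determine the parameter. The proofs rest on a Gaussian comparison inequality for the law of the optimizer.

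## 1 Introduction

A high-dimensional logistic model is usually fitted with a convex regularizer that reflects what is known about the parameter. Salehi, Abbasi and Hassibi [1], extending Sur and Candès [2], described the resulting estimate by six scalar equations, for any separable convex regularizer. Their motivating structures are sparsity, block sparsity, low rank and a finite alphabet. They work out the $\ell_2^2$ and $\ell_1$ penalties, which leaves open what the best regularizer can do for a finite alphabet.

For a finite alphabet the natural goal is to get every entry right. Linear regression suggests that regularization should help considerably: a box constraint halves the number of noiseless measurements needed to recover a binary vector [3]. We show that in logistic regression with a strong signal, no permutation-invariant convex regularizer improves even the leading constant obtained with a quadratic one.

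### 1.1 Prior work

For noisy linear measurements, the error rate and exact recovery threshold of the box relaxation are given in [4, 5]. Lower bounds over classes of convex penalties were proved for linear regression by Celentano and Montanari [6], who also take permutation-invariant penalties as the class to compare, and for rotationally invariant designs in [7]. For binary labels, [8, 9] optimize the loss under ridge regularization. Like [1], the works [6–9] measure average error at a fixed ratio $n/p$. A related failure to use structure appears in [10], where the maximum $\ell_1$-margin classifier is shown not to adapt to sparsity.

The noiseless version of our problem is the binary teacher–student perceptron. Exhaustive search needs $O(p)$ samples [11], message passing reaches a vanishing fraction of errors at about $1.49p$ samples [12], and the majority rule recovers the vector with order $p\log p$ samples [13]. Without structure, the optimal angular error is of order $p/n$ [14], and logistic regression attains this up to a logarithm [15]. We know of no earlier superlinear lower bound that holds over all separable convex regularizers.

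### 1.2 Summary of contributions

For noiseless labels, the sample sizes needed for exact recovery are as follows. The first three rows are sharp up to a factor $1+o(1)$, and they also hold for sufficiently strong finite signals.

| Estimator | Samples | Source |
|---|---|---|
| RLR, best permutation-invariant convex regularizer | $c_\star p\sqrt{\log p}$ | Theorems 1, 2 |
| RLR, best separable quadratic regularizer | $c_\star p\sqrt{\log p}$ | Theorems 1, 2 |
| Best convex loss and permutation-invariant convex regularizer | $\pi p\log\log p$ | Theorem 3 |
| Exhaustive search | $\Theta(p)$ | [11] |

The analysis in [1] uses the Convex Gaussian Min-max Theorem (CGMT) [16]. That theorem compares optimal values, so it detects only events that change the value appreciably (see [17]). Exact recovery can be decided by a single entry. We therefore prove that any event for the optimizer has probability at most about $\sqrt{n+p}$ times its probability in the auxiliary optimization (Theorem 4). The proof uses the Kac–Rice method, which was applied to empirical risk minimization at exponential precision in [18, 19].

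## 2 Preliminaries

### 2.1 Notations

We write $\phi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail. Throughout,
$$\rho(t)=\log(1+e^t),\qquad \delta=\frac np,\qquad L=\sqrt{\log p},\qquad I=\int_{\mathbb R}\frac{\phi^2}{\Phi}\approx0.903 .$$
Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. Limits are taken as $p\to\infty$. For positive quantities, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants. The positive constants $C,c'$ may change from line to line.

### 2.2 Mathematical Setup

We use the model of [1] with a binary parameter. Let $\beta^*=\kappa v$, with $v$ uniform on $\{\pm1\}^p$. The features $x_1,\dots,x_n$ are independent $\mathcal N(0,\frac1pI_p)$ vectors, and the labels $y_i\in\{0,1\}$ satisfy $\mathbb P(y_i=1\mid x_i)=\rho'(x_i^T\beta^*)$. The signal strength $\kappa\in(0,\infty]$ may depend on $p$. The case $\kappa=\infty$ means $y_i=\mathbb 1\{x_i^Tv>0\}$.

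For a convex loss $\ell:\mathbb R\to\mathbb R$ and $\lambda>0$, consider
$$\hat\beta=\arg\min_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell\big((2y_i-1)x_i^T\beta\big)+\frac\lambda pf(\beta).\tag{1}$$
RLR is the case $\ell(m)=\rho(-m)$. If there are several minimizers we take the one of least norm. If there is none, recovery fails.

We call $f:\mathbb R^p\to(-\infty,\infty]$ *admissible* if it is proper, lower semicontinuous, convex and invariant under permutations of the entries. This includes all the regularizers $\sum_j\tilde f(\beta_j)$ of [1], box constraints, and all symmetric norms. The choice of $(\ell,\lambda,f)$ may depend on $(n,p,\kappa)$.

We say that $\hat\beta$ *separates* $v$ if
$$\min_{j:\,v_j=1}\hat\beta_j>\max_{j:\,v_j=-1}\hat\beta_j .$$
This is necessary for recovering $v$ by thresholding $\hat\beta$ at any level. Our lower bounds rule out separation, and our upper bounds give $\operatorname{sign}(\hat\beta)=v$.

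## 3 Main Results

We first define the threshold constant and then state the lower bound.

### 3.1 A scalar optimization

For $\sigma,\gamma>0$ and $z\in\mathbb R$, let $w_{\sigma,\gamma}(z)$ be the unique solution of
$$w=\gamma\,\rho'\big(-\sigma(z+w)\big).\tag{2}$$
This function is positive, decreasing and 1-Lipschitz. It is a rescaling of the proximal residual that appears in the equations of [1]. Put $A(w)=\int w\phi$ and $B(w)=\int w^2\Phi$, and define
$$c_\star=\inf\Big\{\sqrt{\pi B(w)/A(w)^3}\ :\ w=w_{\sigma,\gamma},\ B(w)\le A(w)\Big\}.\tag{3}$$

**Remark 1 (Numerical Evaluation).** By Cauchy–Schwarz, $A^2\le IB$. Together with $B\le A$ this gives $A^3/B\le I^2$, so $c_\star\ge\sqrt\pi/I>1.96$.

For an upper bound, take $\gamma=e^{\sigma k}$ with $k>0$ and let $\sigma\to\infty$. Then $w\to(k-z)_+$, and dominated convergence gives
$$A\to k\Phi(k)+\phi(k),\qquad B-A\to\tfrac13\big[k^3\Phi(k)+(k^2-1)\phi(k)\big].$$
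The second limit changes sign between $k=0.63$ and $k=0.65$, and the first exceeds $0.79$ on this interval. So some $w_{\sigma,\gamma}$ has $B=A>0.79$, and $c_\star<2.25$.

### 3.2 The sample size required by regularized logistic regression

**Theorem 1.** *Consider RLR with $n\le c\,p\sqrt{\log p}$ for a constant $c$. Assume one of the following:*

*(a) $c<\sqrt\pi/I$, with $\kappa$ arbitrary;*

*(b) $c<c_\star$ and $\kappa/\sqrt{\log p}\to\infty$.*

*Then $\mathbb P(\hat\beta\text{ separates }v)\to0$, uniformly over all $\lambda>0$ and all admissible $f$.*

The proof is in Appendix C. Its idea is that a convex regularizer can reduce the noise in the entries only by pushing the two groups of entries toward each other. An accurate logistic fit puts almost all its weight on samples near the decision boundary, and these offer little resistance to such a push. The push must therefore be much weaker than the noise.

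**Remark 2 (Tuning).** The proof bounds the probability by $O(p^{-K})$ for every fixed $K$. The theorem therefore also covers any data-dependent choice among polynomially many pairs $(\lambda,f)$.

## 4 RLR with $\ell_2^2$-regularization

The bound in Theorem 1(b) is attained by a separable quadratic.

**Theorem 2.** *Let $n=\lceil c\,p\sqrt{\log p}\,\rceil$ with $c>c_\star$, and let $\kappa/\sqrt{\log p}\to\infty$. There are constants $\lambda_1>0$ and $\lambda_2\ge0$, depending only on $c$, such that RLR with*
$$\lambda f(\beta)=\sum_{j=1}^p\big(\lambda_1\delta^{-3}\beta_j^2-\lambda_2\delta^{-1}\beta_j\big)$$
*satisfies $\mathbb P(\operatorname{sign}(\hat\beta)=v)\to1$. If $c\ge2.25$, one can take $\lambda_2=0$.*

The proof is in Appendix D. This estimator uses the alphabet only in the final rounding.

## 5 General Convex Losses

The factor $\sqrt{\log p}$ is due to the logistic loss. A smaller factor remains for every convex loss.

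**Theorem 3.** *Let $c>0$ be a constant.*

*(a) If $c<\pi$ and $n\le c\,p\log\log p$, then $\mathbb P(\hat\beta\text{ separates }v)\to0$, uniformly over all $\kappa$, all convex $\ell$, all $\lambda>0$ and all admissible $f$.*

*(b) Let $c>\pi$, $n=\lceil c\,p\log\log p\rceil$ and $\kappa/\log p\to\infty$. Take*
$$\ell(m)=\rho(-m)-\frac m{\sqrt{\log p}},$$
*and let $f$ be the constraint $\|\beta\|_\infty\le\log p\cdot\log\log p$. Then $\mathbb P(\operatorname{sign}(\hat\beta)=v)\to1$.*

The proofs are in Appendices C and E. The estimator in (b) is the RLR program of [1] with the labels $0,1$ replaced by $-1/L$ and $1+1/L$. This change is known as negative label smoothing [20], and the added linear term is the objective of Plan and Vershynin [21]. It lets every sample resist the push of the regularizer.

**Remark 3 (Exhaustive Search).** For comparison, we recall the counting argument of [11] for $\kappa=\infty$. A sign vector at Hamming distance $k$ from $v$ reproduces one label with probability at most $1-\frac2\pi\sqrt{k/p}$. There are at most $e^{2\sqrt{kp}}$ such vectors. By a union bound, $4p$ samples determine $v$ with probability tending to one.

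## 6 Conclusion and Future Directions

For exact recovery of a strong binary signal, no admissible regularizer lets RLR improve on a quadratic one to first order. Changing the loss lowers the sample size to $\pi p\log\log p$, and no program of the form (1) with an admissible regularizer does better.

We have no closed form for $c_\star$, and we do not know whether the linear term in Theorem 2 is needed to reach it. We have not found the sharp constant for $\kappa=O(\sqrt{\log p})$. Our lower bounds do not cover regularizers without permutation invariance, decoders other than thresholding, or non-Gaussian features.

# Appendix

## A A Gaussian Min-max Inequality for Optimizers

Fix a unit vector $u\in\mathbb R^p$ and a vector $\xi\in\mathbb R^n$. Let $P=I_p-uu^T$ and $Z=\xi u^T+GP$, where $G$ has independent standard normal entries. Call a pair $(\ell,F)$ *smooth* if $\ell\in C^2$ with $\ell''>0$, and $F\in C^2$ is strongly convex. The primary optimization (PO) is
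$$\hat b=\arg\min_b\ \sum_i\ell\big((Zb)_i\big)+F(b),\qquad \hat\psi=-\ell'(Z\hat b).\tag{4}$$

For a pair $(b,\psi)$ with $\psi=-\ell'(m)$ and $m\in\mathbb R^n$, write
$$\alpha=u^Tb,\quad e=Pb,\quad \sigma=\|e\|,\quad \nu=\|\psi\|,\quad \bar e=e/\sigma,\quad \bar\psi=\psi/\nu .$$
Let $\Omega$ be the open set of such pairs with $\sigma,\nu>0$. Take independent $h\sim\mathcal N(0,P)$ and $\zeta\sim\mathcal N(0,I_n)$, and put
$$S=-\zeta^T\bar\psi,\qquad T=h^T\bar e .$$
An *auxiliary solution* is a point of $\Omega$ with $S,T\ge0$ and
$$\nabla F(b)/\nu=(\xi^T\bar\psi)u+h-S\bar e,\tag{5}$$
$$m=\alpha\xi+\sigma\zeta+\sigma T\bar\psi .\tag{6}$$
These are the stationarity conditions of the auxiliary optimization (AO) of the CGMT.

**Theorem 4.** *Let $(\ell,F)$ be smooth. For each $(h,\zeta)$ there is at most one auxiliary solution. For every Borel set $\mathcal A$,*
$$\mathbb P\big((\hat b,\hat\psi)\in\mathcal A,\ \hat\psi\ne0\big)\le\sqrt{2\pi}\ \mathbb E\Big[(\|h\|+\|\zeta\|)\,\mathbb 1\{\mathcal A\text{ contains an auxiliary solution}\}\Big].$$

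*Proof.* **Step 1: two monotone fields.** Let $H$ be a strictly concave function with $\nabla H(\psi)=m$. Define
$$\mathcal L_0=F(b)+H(\psi)-\alpha\,\xi^T\psi,\qquad \mathcal L=\mathcal L_0-\psi^TGe,\qquad \tilde{\mathcal L}=\mathcal L_0-\|e\|\zeta^T\psi-\|\psi\|h^Te .$$
Let $V_0,V,\tilde V$ be the corresponding fields $(\nabla_b,-\nabla_\psi)$.

The function $\mathcal L$ is strictly convex-concave. So $V$ is injective, and its zero is $(\hat b,\hat\psi)$. The function $\tilde{\mathcal L}$ is strictly convex-concave on the convex set $\{h^Te\ge0,\ \zeta^T\psi\le0\}$. So $\tilde V$ is injective on $\Omega\cap\{S,T\ge0\}$, where its zeros are the auxiliary solutions. This proves uniqueness.

If $P\hat b=0$, then $\hat b$ minimizes (4) over the line $\mathbb Ru$, so $(\hat b,\hat\psi)$ equals a point determined by $(u,\xi)$. If also $\hat\psi\ne0$, the condition $PG^T\hat\psi=P\nabla F(\hat b)$ has probability zero. We may therefore assume $\mathcal A\subset\Omega$.

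**Step 2: comparing the Jacobians.** Fix $x=(b,\psi)\in\Omega$, and let $P_1=P-\bar e\bar e^T$ and $P_2=I_n-\bar\psi\bar\psi^T$. Write $GP=M+G_0$, where
$$G_0=P_2GP_1,\qquad M=\bar\psi h_0^T+\zeta_0\bar e^T+\Delta\,\bar\psi\bar e^T .$$
Here $h_0\sim\mathcal N(0,P_1)$, $\zeta_0\sim\mathcal N(0,P_2)$, $\Delta\sim\mathcal N(0,1)$ and $G_0$ are independent.

For the AO, define $M$ by the same formula with $h_0=P_1h$, $\zeta_0=P_2\zeta$ and $\Delta=T-S$. Then $M=\zeta\bar e^T+\bar\psi h^T$. The variables $S,T$ are independent standard normals, independent of $(h_0,\zeta_0)$.

In both problems the field at $x$ equals $V_0(x)+(-M^T\psi,Mb)$. The Jacobians are
$$\nabla V=N+\begin{pmatrix}0&-G_0^T\\G_0&0\end{pmatrix},\qquad \nabla\tilde V=N+\begin{pmatrix}\frac{\nu S}\sigma P_1&0\\0&\frac{\sigma T}\nu P_2\end{pmatrix},$$
where
$$N=\nabla V_0+\begin{pmatrix}0&-M^T\\M&0\end{pmatrix}.$$

Use orthonormal bases that diagonalize $P_1$ and $P_2$. Let $c_{kl}$ be the sum of the principal minors of $N$ obtained by deleting $k$ indices from the range of $P_1$ and $l$ indices from the range of $P_2$. The symmetric part of $N$ is positive definite, so $c_{kl}\ge0$. For $S,T>0$ we get
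$$\det\nabla\tilde V=\sum_{k,l}c_{kl}\Big(\frac{\nu S}\sigma\Big)^k\Big(\frac{\sigma T}\nu\Big)^l\ \ge\ \sum_kc_{kk}(ST)^k .\tag{7}$$

Next, expand $\det\nabla V$ in minors of the skew block matrix, in the manner of Godsil and Gutman [22]. Each nonzero minor is, up to sign, a product of two minors of $G_0$. Distinct minors of a standard Gaussian matrix are orthogonal in $L^2$, and a $k\times k$ minor has second moment $k!$. Only principal minors with $k$ indices on each side have nonzero mean, so
$$\mathbb E_{G_0}\det\nabla V=\sum_kk!\,c_{kk}.\tag{8}$$

The map $(S,T)\mapsto(T-S,ST)$ is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$, with absolute Jacobian $S+T$. Also $S^2+T^2=(T-S)^2+2ST$. Hence, for any function $\Theta\ge0$,
$$\sqrt{2\pi}\ \mathbb E\big[(S+T)(ST)^k\,\Theta(T-S)\mathbb 1\{S,T>0\}\big]=k!\int\Theta\,\phi .$$
Let $\phi_\epsilon$ be the $\mathcal N(0,\epsilon^2I_{p+n})$ density. Condition on $(h_0,\zeta_0)$, and let $\Theta(\Delta)$ be $c_{kk}$ times $\phi_\epsilon$ of the common field. Summing over $k$ and using (7) and (8),
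$$\mathbb E\big[\phi_\epsilon(V(x))\det\nabla V(x)\big]\le\sqrt{2\pi}\ \mathbb E\big[(S+T)\mathbb 1\{S,T>0\}\,\phi_\epsilon(\tilde V(x))\det\nabla\tilde V(x)\big].\tag{9}$$

**Step 3: integration.** Integrate (9) over an open set $U$ with compact closure in $\Omega$. On the sets involved, both fields are injective with positive Jacobian determinant, and $S+T\le\|h\|+\|\zeta\|$. If $W$ is an independent standard normal vector, a change of variables gives
$$\mathbb P\big(\epsilon W\in V(U)\big)\le\sqrt{2\pi}\ \mathbb E\Big[(\|h\|+\|\zeta\|)\,\mathbb 1\big\{\epsilon W\in\tilde V(U\cap\{S,T>0\})\big\}\Big].$$
Let $\epsilon\to0$. If $(\hat b,\hat\psi)\in U$, then $V(U)$ is a neighborhood of $0$. If $\bar U$ contains no auxiliary solution, the compact set $\tilde V(\bar U\cap\{S,T\ge0\})$ avoids $0$. By Fatou's lemma and dominated convergence, the claimed inequality holds with $U$ on the left and $\bar U$ on the right. Shrinking $U$ proves it for compact $\mathcal A$, and inner regularity extends it to Borel sets. ∎

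## B Useful Mathematical Tools

We first put (1) in the form (4). Let $u=v/\sqrt p$, $b=\beta/\sqrt p$ and $F(b)=\delta\lambda f(\sqrt p\,b)$, and let $Z$ have rows $(2y_i-1)\sqrt p\,x_i^T$. Then $Z=\xi u^T+GP$, where $v,\xi,G$ are independent and the $\xi_i$ are independent with density $2\rho'(\kappa x)\phi(x)$. In particular $|\xi_i|$ is half-normal, so $0\le\mathbb E\xi_i\le\sqrt{2/\pi}$.

We always apply Theorem 4 conditionally on $(v,\xi)$ and then average. In scalar expectations, $\xi$ and $\zeta$ denote single entries.

We use a standard fact [23, Chapter 7]: if closed convex functions epi-converge to a proper function with a unique minimizer, then their minimizers converge to it.

**Lemma 1.** *Let $\ell$ be convex and $F$ admissible. There are smooth pairs $(\ell_k,F_k)$, with $F_k$ admissible and epi-converging to $F$, whose minimizers in (4) converge in probability to $\hat b$ on the event that $\hat b$ exists. If $\ell\in C^2$ and $\ell''>0$, one can take $\ell_k=\ell$.*

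*Proof.* Add $\epsilon\|b\|^2$ to $F$. As $\epsilon\to0$, the minimizer converges to the minimizer of least norm. For fixed $\epsilon$, replace $F$ by a radial mollification of its Moreau envelope. If necessary, replace $\ell$ by a mollification plus a small quadratic. By the fact above, the minimizers converge as the smoothing vanishes. Take a diagonal sequence. ∎

**Lemma 2.** *Suppose $1/2\le\delta=O(L)$, and fix $K\ge2$. For large $p$, uniformly in $\kappa$, there is an event $\mathcal G$ of probability at least $1-p^{-K}$ on which the following hold.*

*(G1) Each of $|\|h\|^2-p|$, $|\mathbf 1^Th|$ and $|\mathbf 1^Tv|$ is at most $p^{0.6}$. Also $\|\xi\|,\|\zeta\|\le2\sqrt n$, and all entries of $h,\xi,\zeta$ are at most $CL$ in absolute value.*

*(G2) Each of the two classes $\mathcal C=\{j:v_j=1\}$ and $\mathcal C=\{j:v_j=-1\}$ satisfies*
$$\sup_x\Big|\#\{j\in\mathcal C:v_jh_j\le x\}-\tfrac p2\Phi(x)\Big|\le p^{0.6},\qquad \min_{j\in\mathcal C}v_jh_j\le1-\sqrt2L .$$

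*(G3) For every bounded monotone $\chi$, all real $\alpha,\sigma$, and each $a\in\{1,\xi,\zeta\}$,*
$$\Big|\sum_ia_i\chi(\alpha\xi_i+\sigma\zeta_i)-n\,\mathbb E[a\,\chi(\alpha\xi+\sigma\zeta)]\Big|\le p^{0.6}\sup|\chi| .$$

*Proof.* (G1) follows from Gaussian, chi-square and Hoeffding tail bounds.

The numbers $v_jh_j$ are independent standard normals minus their mean. That mean is at most $p^{-0.45}$ in absolute value, except with superpolynomially small probability. So (G2) follows from the Dvoretzky–Kiefer–Wolfowitz inequality and from $pQ(\sqrt2L-\frac12)/\log p\to\infty$.

For (G3), write $\chi$ as a constant plus a mixture of indicators of half-lines. It then suffices to bound the deviation of $\sum_ia_i\mathbb 1\{(\xi_i,\zeta_i)\in\mathcal H\}$ by $p^{0.55}$, uniformly over half-planes $\mathcal H$. This is the Vapnik–Chervonenkis inequality, after truncating $a$ at $\pm\log p$. ∎

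By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $O(p^{1-K/2})$ to the bound in Theorem 4. We take $K$ as large as needed.

**Lemma 3.** *Let $q=\xi+\omega\zeta$ with $\omega>0$. Let $\mathsf f$ be its density and $J=\int\mathsf f'^2/\mathsf f$. Then $\mathsf f\le1$, and*
$$\sqrt J\le\sqrt2+\Big(\sqrt{2/\pi}\,\frac I\omega\Big)^{1/2},\qquad J\le C(1+\kappa).$$
*For $0<x\le1$, we have $x/10\le\mathbb P(q\le x)\le x+\omega+1/\kappa$.*

*Proof.* The density of $\xi$ is at most $1$ everywhere and at least $\phi(1)$ on $(0,1]$. Also $\mathbb P(\xi\le0)\le1/\kappa$. These facts give the first and last claims.

Since $\rho'$ is a distribution function, the density of $\xi$ is an average over $a$ of the functions $2\phi(x)\mathbb 1\{x>a\}$. Hence $\mathsf f$ is an average of the functions
$$\mathsf f_a(x)=\frac2s\,\phi\Big(\frac xs\Big)\Phi\Big(\frac{x-as^2}{\omega s}\Big),\qquad s=\sqrt{1+\omega^2}.$$
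The logarithmic derivative of $\mathsf f_a$ is a sum of two terms, whose squared $L^2(\mathsf f_a)$ norms are at most $2$ and $\sqrt{2/\pi}\,I/\omega$. Convexity of Fisher information gives the first bound on $J$.

For finite $\kappa$, convolution decreases Fisher information, so $J\le\mathbb E(\kappa\rho'(-\kappa\xi)-\xi)^2\le C(1+\kappa)$. ∎

**Lemma 4.** *Let $w$ be a pointwise limit of functions of the form (2) with a common bound $C(1+|z|)e^{-c'z_+}$. If $0<B(w)\le A(w)$, then $\pi B(w)/A(w)^3\ge c_\star^2$.*

*Proof.* If $B<A$, this follows from (3) and dominated convergence.

Suppose $B=A$, and set $w^\theta(z)=\theta w(z/\theta)$. This operation maps $w_{\sigma,\gamma}$ to $w_{\sigma/\theta,\gamma\theta}$, so $w^\theta$ is a limit of the same kind. We have
$$B(w^\theta)=\theta^3\int w(z)^2\Phi(\theta z)\,dz,\qquad A(w^\theta)=\theta^2\int w(z)\phi(\theta z)\,dz .$$
Differentiating, integrating by parts and using $B=A$,
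$$\frac d{d\theta}(B-A)(w^\theta)\Big|_{\theta=1}=2\int w(1+w')\phi+\int(z^2-1)w\phi .$$

The first term is nonnegative because $w'\ge-1$. For $w_{\sigma,\gamma}$, differentiating (2) shows that $|w'(z)|$ is a decreasing function of $|z+\gamma/2|$. Hence $\int(z^2-1)w\phi=\int zw'\phi\ge0$, and this passes to the limit. If the first term vanishes, then $w=(k-z)_+$ for some $k$, and the second term equals $\phi(k)>0$.

The derivative is therefore positive, so $B(w^\theta)<A(w^\theta)$ for $\theta$ slightly below $1$. Apply the first case and let $\theta\uparrow1$. ∎

## C Proof of Theorem 1 and Theorem 3(a)

The proof has three parts. We reduce to the auxiliary equations, derive estimates valid for every convex loss, and then specialize to the logistic loss.

### C.1 Reduction to the auxiliary optimization

A given vector separates at most $p+1$ sign vectors, and there are $2^n$ label vectors. So the probability of separation is at most $(p+1)2^{n-p}$, and we may assume $1/2\le\delta=O(L)$.

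Separation is an open condition. By Lemma 1, it suffices to prove a uniform bound for smooth pairs. If $\hat\psi=0$, then $\hat b$ is the minimizer of $F$, which separates $v$ with probability at most $(p+1)2^{-p}$.

By Theorem 4, it now suffices to show that for large $p$ no auxiliary solution separates $v$ on $\mathcal G$. Suppose that such solutions exist along a sequence $p\to\infty$, with $n,\kappa,\ell,F$ varying as the theorem allows. The rest of the argument is deterministic.

### C.2 Analyzing the auxiliary optimization for any convex loss

Set $g=\nabla F(b)/\nu$, and define
$$\tau=\frac{\xi^T\bar\psi}{\sqrt p},\qquad \mu=\tau+\frac{S\alpha}{\sigma\sqrt p}.$$
Then (5) takes the two equivalent forms
$$g=\tau v+h-S\bar e,\qquad g+\frac S\sigma b=\mu v+h .\tag{10}$$

**The entries of $b$.** Apply monotonicity of $\nabla F$ to $b$ and to $b$ with two entries exchanged. By permutation invariance, $(b_j-b_k)(g_j-g_k)\ge0$. Since $b$ separates $v$, there is a number $g_0$ such that
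$$r_j:=v_j(g_j-g_0)\ge0\quad\text{for all }j.\tag{11}$$

By (10), $\mu+h_j\ge-\mu+h_k$ whenever $v_j=1$ and $v_k=-1$. So (G2) gives
$$\mu\ge\sqrt2L-1.\tag{12}$$
By (G1), $|\tau|$ and $S/\sqrt p$ are at most $2\sqrt\delta=O(\sqrt L)$. Therefore $S>0$ and $\alpha>0$. With $\omega=\sigma/\alpha$, we get
$$\mu\sim\frac S{\omega\sqrt p},\qquad \omega\to0.\tag{13}$$

In a class where $v_jg_0\ge0$, (10) and (11) give $Sv_j\bar e_j\le\tau+v_jh_j$. Counting the indices with $v_jh_j\le-\tau-1$ by (G2), and using $\|\bar e\|=1$,
$$S^2\ge\frac p3\,Q(\tau+1)\ge p^{1-o(1)}.\tag{14}$$

**The entries of $\psi$.** Let $q_i=\xi_i+\omega\zeta_i$ and $t=\sigma T/\nu\ge0$. Equation (6) reads $m_i+t\ell'(m_i)=\alpha q_i$. Thus $\sqrt n\,\bar\psi_i$ is a decreasing $C^1$ function of $q_i$. Let $\chi$ be this function clipped to $[-n^{1/6},n^{1/6}]$.

At most $n^{2/3}$ entries are clipped. So clipping changes $\xi^T\bar\psi$ and $\zeta^T\bar\psi$ by at most $CLn^{1/3}$. Applying (G3) to $\chi$, $\chi_+^2$ and $\chi_-^2$ gives $\mathbb E\chi(q)^2\le1+o(1)$ and
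$$\tau=\sqrt\delta\,\mathbb E[\xi\chi(q)]+O(p^{-1/7}),\qquad \frac S{\sqrt p}=-\sqrt\delta\,\mathbb E[\zeta\chi(q)]+O(p^{-1/7}).$$

Put $D=-\mathbb E\chi'(q)=\int\chi\,\mathsf f'$. Stein's lemma gives $-\mathbb E[\zeta\chi(q)]=\omega D$. By (14), the error term is negligible compared with $S/\sqrt p$. Hence
$$S\sim\sqrt n\,\omega D,\qquad \mu\sim\sqrt\delta\,D,\qquad \tau=\sqrt\delta\,\big(\mathbb E[q\chi(q)]+\omega^2D\big)+O(p^{-1/7}).\tag{15}$$
By Cauchy–Schwarz and Lemma 3,
$$D^2\le(1+o(1))\sqrt{2/\pi}\,\frac I\omega,\qquad D^2\le C(1+\kappa).\tag{16}$$

**Proof of Theorem 3(a).** Since $\chi$ is nonincreasing,
$$\mathbb E[q\chi(q)]\le\mathbb Eq\cdot\mathbb E\chi(q)\le\sqrt{2/\pi}+o(1).$$
Also $\omega^2D\to0$ by (16). So $\tau\le(1+o(1))\sqrt{2\delta/\pi}$.

By (15) and (16), $\mu S\le C\sqrt{\delta n}$. With (14) and $\delta\le c\log\log p$, this gives
$$\mu^2\le\frac{C\delta^2}{Q(\tau+1)}\le(\log p)^{c/\pi+o(1)} .$$
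For $c<\pi$ this contradicts (12). ∎

### C.3 The logistic loss

**Step 1: $\tau\le C/L$.** For the logistic loss, the function $\psi(q)$ satisfies
$$\alpha q=\log(1-\psi)-\log\psi-t\psi .$$
The right side is a concave decreasing function of $\log\psi$. Hence $\psi$, and also $\chi$, is positive and log-concave in $q$.

By (12) and (15), $D\ge c'\sqrt L$. By (16), both $\omega$ and $1/\kappa$ are at most $C/D^2$. Lemma 3 and $\mathbb E\chi^2\le2$ give $\chi(x)\le\sqrt{20/x}$ for $0<x\le1$. At $x_0=80/D^2$ we therefore have
$$\chi(x_0)\le D/2,\qquad \mathbb E[\chi(q)\mathbb 1\{q\le x_0\}]\le\sqrt{2\,\mathbb P(q\le x_0)}\le C/D .$$

Since $\mathsf f\le1$, the region $q>x_0$ contributes at most $D/2$ to $D=-\mathbb E\chi'(q)$. Let $-\theta$ be a supergradient of $\log\chi$ at $x_0$. To the left of $x_0$ we have $-\chi'\le\theta\chi$, so $D/2\le C\theta/D$. Thus $\theta\ge c'D^2$, and
$$\chi(x)\le\frac D2\,e^{-c'D^2(x-x_0)}\qquad\text{for }x\ge x_0.\tag{17}$$
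Splitting the expectation at $x_0$ gives $\mathbb E[q\chi(q)]\le CD^{-3}$. Also $\omega^2D\le CD^{-3}$. So (15) yields $\tau\le C/L$.

**Step 2: $ST\sim p$.** By (10), $\|g\|\le C\sqrt n$. In a class where $v_jg_0\ge0$ we have $|g_j|\ge|g_0|$. Hence $|g_0|\le C\sqrt\delta$ and $\|r\|\le C\sqrt n$.

Both $h$ and $\bar e$ are orthogonal to $v$. Taking the inner product of (10) with $v$,
$$\sum_jr_j=p\tau-g_0\mathbf 1^Tv\le Cp/L .$$
Now $g=g_0\mathbf 1+v\circ r$ with $r\ge0$. Split the entries according to whether $|h_j|\le\sqrt L$. By (G1) and (G2),
$$|h^Tg|\le|g_0|\,p^{0.6}+\sqrt L\sum_jr_j+CL\|r\|\big(pQ(\sqrt L)+p^{0.6}\big)^{1/2}=o(p).$$
Taking the inner product of (10) with $h$, and using $T\le\|h\|$, we obtain
$$ST\sim p,\qquad T^2\le(1+o(1))p.\tag{18}$$

**Step 3: proof of Theorem 1(a).** By (18) and (13), $1/\omega\le(1+o(1))\mu$. Then (15) and (16) give
$$\mu\le(1+o(1))\sqrt{2/\pi}\,I\delta .\tag{19}$$
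With (12), this forces $\delta\ge(1-o(1))\sqrt\pi L/I$, which contradicts assumption (a).

**Step 4: proof of Theorem 1(b).** The estimates (12)–(19) show that
$$\mu\asymp\delta\asymp D^2\asymp1/\omega\asymp L,\qquad S\asymp T\asymp\sqrt p .$$
Put $z_i=q_i/\omega$. By (6), $m_i=\sigma(z_i+T\bar\psi_i)$. Therefore
$$T\bar\psi_i=w_p(z_i),\qquad\text{where }w_p=w_{\sigma,\,T/\nu}.$$

The function $\tilde w_p(z)=T\chi(\omega z)/\sqrt n$ is $w_p$ clipped at the level $Tn^{-1/3}\ge p^{1/7}$. By (17), $\tilde w_p(z)\le Ce^{-c'z}$ for $z\ge x_0/\omega$, and $x_0/\omega=O(1)$. Since $w_p$ is 1-Lipschitz, it follows that
$$w_p(z)\le C(1+|z|)e^{-c'z_+}\qquad\text{for all }z.$$
Along a subsequence, $w_p$ and $\tilde w_p$ converge pointwise to a function $w$.

Because $|z_i|\le CL^2$, no sample is clipped. So (G3) gives $\mathbb E\chi(q)^2\to1$. With $z=q/\omega$, this and (15) give
$$T^2\sim n\,\mathbb E\,\tilde w_p(z)^2,\qquad ST\sim-n\,\mathbb E[\zeta\,\tilde w_p(z)].$$
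Given $\zeta$, the variable $z$ has density
$$\omega\sqrt{2/\pi}\ \rho'\big(\kappa\omega(z-\zeta)\big)\,e^{-\omega^2(z-\zeta)^2/2}.$$
Under assumption (b), $\kappa\omega\to\infty$. The product of the last two factors then tends to $\mathbb 1\{z>\zeta\}$ almost everywhere, and is at most $\min(1,e^{z-\zeta})$. With $N_p=\sqrt{2/\pi}\,n\omega\asymp p$, dominated convergence gives
$$T^2/N_p\to B(w),\qquad ST/N_p\to A(w).$$

By (18), $0<B\le A$ and $p/N_p\to A$. Thus $S^2/p\to A/B$ and $1/\omega\sim\sqrt{2/\pi}\,\delta A$. By (13) and Lemma 4,
$$\mu^2\sim\frac2\pi\,\delta^2\,\frac{A^3}B\le\frac{2\delta^2}{c_\star^2}.$$
Since $\delta\le cL$ with $c<c_\star$, this contradicts (12). ∎

## D Proof of Theorem 2

We construct an auxiliary solution on $\mathcal G$, and then use its uniqueness to transfer its properties to the PO.

Choose $w=w_{\sigma_0,\gamma}$ with $B\le A$ and $\pi B/A^3<c^2$. If $c\ge2.25$, Remark 1 lets us take $B=A$. Put $\bar\delta=\sqrt{2/\pi}\,\delta$ and $\bar\lambda=4\lambda_1/\pi$. The regularizer in the theorem becomes
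$$F(b)=\frac{\lambda_0}2\|b\|^2-\lambda_2\sqrt p\,\mathbf 1^Tb,\qquad \lambda_0=\frac{\bar\lambda p}{\bar\delta^2}.$$

**The limiting equations.** Let $\psi_t(y)$ solve $\psi=\rho'(-y-t\psi)$. For $a,\sigma,t>0$ write $\psi=\psi_t(ax+\sigma\zeta)$ and $\langle\,\cdot\,\rangle=\int_0^\infty\mathbb E_\zeta[\,\cdot\,]\,dx$. Consider the map
$$\Xi(a,\sigma,t)=\Big(\bar\lambda a-\langle x\psi\rangle,\quad -\langle\zeta\psi\rangle-\frac\sigma t,\quad \frac12\Big[\frac{\sigma^2}{t^2}-\langle\psi^2\rangle-\lambda_2^2\Big]\Big).$$

Take $a_0=\sigma_0A$ and $t_0=\sigma_0\gamma$, so that $w(z)=\gamma\psi_{t_0}(\sigma_0z)$. Substituting $z=Ax+\zeta$ shows that, at $(a_0,\sigma_0,t_0)$,
$$-\langle\zeta\psi\rangle=\frac1\gamma,\qquad \langle\psi^2\rangle=\frac B{A\gamma^2}.$$
So this point is a zero of $\Xi$ if we choose
$$\bar\lambda=\langle x\psi\rangle/a_0>0,\qquad \lambda_2=\gamma^{-1}\sqrt{1-B/A}.$$

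Let $d=-\psi_t'\in(0,1/t)$, and note that $\partial_t\psi=-d\psi$. With $\mathbf s=(x,\zeta,\psi)^T$ and $\mathbf k=(0,1,-\sigma/t)^T$, the Jacobian is
$$\nabla\Xi=\langle d\,\mathbf s\mathbf s^T\rangle+\operatorname{diag}(\bar\lambda,0,0)-t^{-1}\mathbf k\mathbf k^T .$$
This is a positive definite matrix minus a matrix of rank one, so it has at least two positive eigenvalues. At our zero, its last diagonal entry is
$$\langle d\psi^2\rangle-\sigma^2/t^3<t^{-1}\big(\langle\psi^2\rangle-\sigma^2/t^2\big)\le0 .$$
The third eigenvalue is therefore negative, and $\nabla\Xi$ is invertible there.

**The auxiliary solution.** For $(a,\sigma,t)$ near this zero, set
$$\psi_i=\psi_t(a\bar\delta\xi_i+\sigma\zeta_i),\qquad s=-\frac{\zeta^T\psi}\sigma,\qquad \eta=\nu h+\lambda_2\sqrt p\,P\mathbf 1,\qquad b=a\bar\delta u+\frac\eta{\lambda_0+s}.$$
Write $\Theta=h^T\eta/(\nu p)$. The pair $(b,\psi)$ satisfies (5) and (6) provided that
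$$\bar\lambda a=\frac{\bar\delta}p\big(\xi^T\psi+\lambda_2\mathbf 1^Tv\big),\qquad \frac{\sigma(\lambda_0+s)}p=\frac{\sigma\Theta}t,\qquad \frac{\sigma^2\Theta^2}{2t^2}=\frac{\|\eta\|^2}{2p^2}.\tag{20}$$
Indeed, the first equation is the component of (5) along $u$. The second says $t=h^Te/\nu$, and the third then says $\|e\|=\sigma$.

The density of $x=\bar\delta\xi$, multiplied by $\delta$, is $\rho'(\kappa x/\bar\delta)e^{-x^2/(2\bar\delta^2)}$. It tends to $\mathbb 1\{x>0\}$ almost everywhere and is eventually at most $\min(1,e^x)$. Also $\psi_t(y)\le\min(1,e^{-y})$. By (G3) and dominated convergence,
$$\frac{\bar\delta\,\xi^T\psi}p\to\langle x\psi\rangle,\qquad \frac{\zeta^T\psi}p\to\langle\zeta\psi\rangle,\qquad \frac{\nu^2}p\to\langle\psi^2\rangle,$$
uniformly on $\mathcal G$ and locally uniformly in $(a,\sigma,t)$. By (G1), $\Theta\to1$ and $\|\eta\|^2/p^2\to\langle\psi^2\rangle+\lambda_2^2$. Finally, $\lambda_0/p\to0$.

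Thus (20) is a continuous and uniformly small perturbation of $\Xi=0$. Since $\nabla\Xi$ is invertible, Brouwer's theorem gives a solution that tends to $(a_0,\sigma_0,t_0)$. It has $s,t>0$, hence $S,T>0$, so it is the unique auxiliary solution. If $e'$ is the component of $b$ orthogonal to both $u$ and $\mathbf 1$, then
$$\alpha\sim\bar\delta\sigma_0A,\qquad \|e\|\to\sigma_0,\qquad \|e'\|\to t_0\sqrt{\langle\psi^2\rangle}=\sigma_0\sqrt{B/A}.\tag{21}$$

**Rounding.** By Theorem 4, (21) holds in probability for $\hat b$. Given $v$, the law of $\hat b$ is invariant under rotations that fix $u$ and $\mathbf 1$. So the direction of its component $e'$ is uniform, and with probability tending to one
$$\sqrt p\,\|e'\|_\infty\le(1+o(1))\sqrt2L\,\|e'\| .$$
The remaining component $e-e'$ is a multiple of $P\mathbf 1$ and has entries $O(p^{-1/2})$. Hence
$$\min_j\sqrt p\,v_j\hat b_j\ \ge\ \sqrt2\,\sigma_0L\Big(\frac{cA}{\sqrt\pi}-\sqrt{B/A}-o(1)\Big)>0$$
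with probability tending to one. ∎

## E Proof of Theorem 3(b)

Let $R=\log p\cdot\log\log p$, so that the constraint is $\|b\|_\infty\le R/\sqrt p$. We work on $\mathcal G$ and find the auxiliary solution as a fixed point on
$$\mathcal K=[R/2,2R]\times[p^{-0.1},1]\times[0,1].$$
All estimates below are uniform on $\mathcal K$.

**The entries of $\psi$.** For $(\alpha,\sigma,t)\in\mathcal K$, let $\psi(y)$ solve $\psi=1/L+\rho'(-y-t\psi)$. Set
$$\psi_i=\psi(\alpha\xi_i+\sigma\zeta_i),\qquad \nu=\|\psi\|,\qquad \tau=\frac{\xi^T\psi}{\nu\sqrt p},\qquad s=-\frac{\zeta^T\psi}\sigma .$$
We have $0\le\psi(y)-1/L\le\min(1,e^{-y})$, so
$$\mathbb E[\psi-1/L]\le1/\kappa+C/R=o(L^{-2}).$$
By Cauchy–Schwarz, $\mathbb E[\xi(\psi-1/L)]=o(1/L)$. Also $\mathbb E\xi\to\sqrt{2/\pi}$.

The nonnegative function $-\psi'$ has integral $1$ and is bounded below by a positive constant on $[-3,3]$. Hence $\mathbb E[-\psi']\asymp1/R$. By (G3) and Stein's lemma,
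$$\nu\sim\frac{\sqrt n}L,\qquad \tau\sim\sqrt{2\delta/\pi},\qquad s=n\,\mathbb E[-\psi']+O(p^{0.7})\asymp\frac nR.\tag{22}$$

**The entries of $b$.** Let $b$ minimize
$$\frac s2\|Pb\|^2-\nu(\tau v+h)^Tb\tag{23}$$
over the box. The minimizer is unique, because (23) is strictly convex in $Pb$ and strictly decreasing along $u$. Define the map
$$(\alpha,\sigma,t)\mapsto(\alpha^+,\sigma^+,t^+)=\big(u^Tb,\ \|Pb\|,\ h^Tb/\nu\big).\tag{24}$$

Write $b=Ru-\frac\nu s\,v\circ r$, and let $\bar r$ be the mean of the entries of $r$. The constraint becomes $0\le r_j\le r_{\max}$, where
$$r_{\max}=\frac{2Rs}{\nu\sqrt p}\asymp L\sqrt\delta .$$
Up to a constant and a positive factor, (23) becomes
$$\tfrac12\|r-\bar r\mathbf 1\|^2+\sum_jr_j(\tau+v_jh_j).$$

Let $d_j=(1-\tau-v_jh_j)_+$. By (G1), (G2) and (22),
$$\|d\|^2\le p\,L^{-2c/\pi+o(1)},\qquad \|d\|_\infty\le CL=o(r_{\max}).\tag{25}$$
In particular, the mean of $d$ is at most $1/2$ for large $p$. Comparing $r$ with the feasible point $0$ gives
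$$\tfrac12\|r-\bar r\mathbf 1\|^2+\sum_jr_j\ \le\ r^Td\ \le\ \|r-\bar r\mathbf 1\|\,\|d\|+\tfrac12\sum_jr_j .$$
Therefore $\sum_jr_j\le\|d\|^2$ and $\bar r\to0$. The optimality conditions now give
$$r_j=(\bar r-\tau-v_jh_j)_+\le d_j .$$

We check that (24) maps $\mathcal K$ into its interior.

- By (25), $\sqrt p\,v_jb_j=R(1-2r_j/r_{\max})\sim R$ uniformly in $j$. In particular $\alpha^+\sim R$.
- Since $c>\pi$, we have $\sigma^+=\frac\nu s\|r-\bar r\mathbf 1\|\le\frac\nu s\|d\|\le L^{1-c/\pi+o(1)}\to0$. By (G2), $r_j\ge1$ for at least $p^{1-o(1)}$ indices, so $\sigma^+\ge p^{-o(1)}$.
- We have $t^+=s^{-1}\sum_jr_j(-v_jh_j)$. On the support of $r$, $0<-v_jh_j\le\tau+d_j$. Hence $0<t^+\le(1+\tau)\|d\|^2/s\le L^{2-2c/\pi+o(1)}\to0$.

**Transfer to the primary optimization.** Let $F_k$ be the smooth approximations of the box constraint from Lemma 1. Replace the constraint in (23) by the penalty $F_k$. For fixed $p$ and a fixed outcome in $\mathcal G$, the resulting minimizer is continuous on $\mathcal K$. It converges to $b$ uniformly on $\mathcal K$, by the fact quoted in Appendix B applied along convergent sequences of parameters.

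So for large $k$, the corresponding map (24) sends $\mathcal K$ into itself and has a fixed point by Brouwer's theorem. At that point the stationarity condition is (5), the definition of $\psi$ is (6), and $S,T>0$. It is therefore the unique auxiliary solution for $(\ell,F_k)$, and it satisfies $\min_j\sqrt p\,v_jb_j\ge R/2$.

Let $\hat b^{(k)}$ be the PO minimizer for $(\ell,F_k)$. By Theorem 4 and dominated convergence,
$$\limsup_{k\to\infty}\mathbb P\Big(\min_j\sqrt p\,v_j\hat b^{(k)}_j<R/2\Big)\le\sqrt{2\pi}\ \mathbb E\big[(\|h\|+\|\zeta\|)\mathbb 1_{\mathcal G^c}\big]=o(1).$$
Since $\hat b^{(k)}\to\hat b$ in probability, $\min_jv_j\hat\beta_j\ge R/2$ with probability tending to one. ∎
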